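# The optimal rate under a Legendre bound: Lower bounds for first-order methods and a threshold at condition number two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azizian, Iutzeler, Malick and Mertikopoulos proved that Bregman proximal methods approach a second-order sufficient solution of a Lipschitz, possibly non-monotone variational inequality at the rate $O(t^{1-1/\beta})$ in Bregman divergence, where $\beta\in(0,1)$ is the Legendre exponent of the regularizer. We determine when any first-order method can do better in the worst case over their problem class, which allows arbitrary norms and dimensions. The answer depends on the ratio $\kappa=L/\mu$ of the Lipschitz and second-order constants.

If $\kappa>2$, no deterministic or randomized method with feasible queries gains more than a constant factor, and for $\kappa\ge3$ this factor depends only on $\beta$. If $\kappa=2$, the gain is at most a power of $\log t$. The hard instances have dimension polynomial in the time horizon. If $\kappa<2$, a recursive conditional gradient method converges locally at a linear rate that depends only on $\kappa$. This method requires a bound on the initial distance and linear minimization over intersections of the feasible set with norm balls.

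## 1. Introduction

Mirror descent [17], mirror-prox [16] and their optimistic variants adapt to the shape of a feasible set through a regularizer. These Bregman proximal methods apply to variational inequalities of the form

$$\text{find }x^*\in\mathcal X\text{ such that }\langle g(x^*),x-x^*\rangle\ge0\text{ for all }x\in\mathcal X,\tag{VI}$$

which cover minimization problems, saddle points and games. The field $g$ need not be monotone, so one studies the iterates near a given solution.

Azizian, Iutzeler, Malick and Mertikopoulos [3] showed that this local behavior is governed by the *Legendre exponent* $\beta$ of the regularizer, a notion they introduced in [2]. The Bregman divergence to a second-order sufficient solution decays geometrically if $\beta=0$, and as $O(t^{1-1/\beta})$ if $0<\beta<1$.

They also gave one-dimensional examples on which constant-step mirror descent is exactly this slow. On those examples, however, a Euclidean method converges linearly. This leaves open whether the power law reflects the difficulty of the problem class or only the choice of algorithm.

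**Our contributions.** We answer this question for all first-order methods with feasible queries, in the worst case over norms and dimensions. Let $\kappa=L/\mu$ be the condition number of the field.

Our first result (Theorem 1) is that the rate of [3] is minimax optimal for every $\beta\in(0,1)$ and every fixed $\kappa>2$. For $\kappa\ge3$, its dependence on $\kappa$ and on the Legendre constant $K$ is optimal too. At $\kappa=2$, the rate is optimal up to a power of $\log t$. For $\beta=0$, $\kappa>2$ and $K$ large enough, the linear rate of [3] is optimal up to constants, including one in the exponent. These bounds allow the method to know the norm, the domain and the regularizer, and to use randomness and unlimited computation.

Our second result (Theorem 2) is that the threshold $2$ is exact. For $\kappa<2$, we construct a method whose local rate is linear and independent of the norm, the dimension and the regularizer. It uses a bound on the initial distance and linear minimization over norm balls within $\mathcal X$.

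The lower bounds we know for strongly monotone problems, such as those of [4], are linear rates in Euclidean geometry, which corresponds to $\beta=0$ and $K=1$. The sublinear bounds of [9, 11, 19] concern convex or bilinear problems and involve no Legendre exponent. Recent work on Bregman methods near the boundary proves convergence [8] or slowness [14, 20] for particular algorithms. On the other side, cutting methods give polynomial-time algorithms under the Minty condition [1], and they improve the exponent of mirror-prox on $\ell_1$-balls with Euclidean constants [15]. We know of no earlier algorithm-independent bound in terms of the Legendre exponent, or of the threshold at $2$. Borrowed techniques are credited where they are used.

## 2. Problem setup and preliminaries

A *setup* consists of a finite-dimensional space $\mathcal V$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, a closed convex set $\mathcal X\subseteq\mathcal V$, and a Bregman regularizer $h$ as in [3, Definition 1]. Thus $h$ is lower semicontinuous and locally strongly convex with domain $\mathcal X$, and $\partial h$ has a continuous selection $\nabla h$ on $\mathcal X_h=\operatorname{dom}\partial h$. We write

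$$D(p,x)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle,$$

with $D(p,x)=\infty$ if $x\notin\mathcal X_h$. A product of setups carries the $\ell_2$-sum of the norms and the sum of the regularizers.

### 2.1. Blanket assumptions

Let $x^*$ solve (VI) for $g\colon\mathcal X\to\mathcal V^*$, and let $\mathcal U$ be a neighborhood of $x^*$ in $\mathcal X$. The hypotheses of [3] are the following.

**Assumption 1.** $\|g(x)-g(x')\|_*\le L\|x-x'\|$ for all $x,x'\in\mathcal X$.

**Assumption 2.** For all $x\in\mathcal U$,

$$\langle g(x)-g(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2.\tag{SOS}$$

**Assumption 3.** The regularizer is $1$-strongly convex on $\mathcal U$, and

$$D(x^*,x)\le\tfrac K2\|x-x^*\|^{2(1-\beta)}\quad\text{for all }x\in\mathcal U\cap\mathcal X_h.\tag{LB}$$

The Legendre exponent at $x^*$ is the infimum of the $\beta\in[0,1]$ for which (LB) holds with some $K$ and $\mathcal U$. We put $\kappa=L/\mu\ge1$. We call $(g,x^*)$ a *$(\kappa,\beta,K)$-instance* if the three assumptions hold with $L=1$, $\mu=1/\kappa$ and $\mathcal U=\mathcal X$.

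### 2.2. First-order methods

A *method* chooses queries $x_1,x_2,\ldots\in\mathcal X$, where $x_t$ is a measurable function of $g(x_1),\dots,g(x_{t-1})$ and of an independent random seed. It may depend on the setup, the constants, the horizon and the distribution of the instance. Any other output, such as an average, can be counted as an additional query.

Our benchmark is [3, Theorem 1], applied to mirror-prox with step-size $\gamma=1/((1+\sqrt5)L)$. This method makes two queries per iteration. Under Assumptions 1–3, if it starts close enough to $x^*$, its base iterates $\bar x_t$ satisfy, for $t\ge2$,

$$D(x^*,\bar x_t)\le\begin{cases}\left(1-\frac1{7\kappa K}\right)^{t-1}D(x^*,\bar x_1)&\text{if }\beta=0,\\[4pt] C_\beta\,K^{1/\beta}(\kappa/t)^{1/\beta-1}&\text{if }0<\beta<1,\end{cases}\tag{1}$$

where $C_\beta$ depends only on $\beta$.

## 3. Motivating examples

**Example 1 (Changing the regularizer).** Let $\mathcal X=[0,\infty)$ and $g(x)=x$. Constant-step mirror descent converges as $\Theta(1/t)$ with the entropy, and geometrically with $h(x)=x^2/2$ [3, Section 3]. More generally, John's theorem gives every $d$-dimensional normed space a quadratic regularizer with $\beta=0$ and $K=d$. By (1), a power-law lower bound for all methods therefore requires the dimension to grow with the horizon.

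**Example 2 (A triangular field).** Let $\Delta_n$ be the set of probability vectors $p=(p_0,\dots,p_n)$, and let $p^*=(0,\dots,0,1)$. We give its direction space the norm $\|v\|=\frac12\sum_r|v_r|$. The unit ball is then $\Delta_n-\Delta_n$, and $\|p-p^*\|=1-p_n$. Dual vectors are defined modulo constant vectors, with $\|y\|_*=\max_ry_r-\min_ry_r$.

For $\eta\in[0,1/2]$, define

$$\sigma_r(p)=p_r+\dots+p_n,\qquad G_r(p)=[\sigma_r(p)-\eta]_+ .\tag{2}$$

The triangular pattern is reminiscent of James's criterion for non-reflexivity [12]. It is the source of the number $2$ in our results.

**Lemma 1.** *The field (2) is $1$-Lipschitz, vanishes at $p^*$, and satisfies*

$$\langle G(p),p-p^*\rangle\ge\left(\tfrac12+\tfrac1{2n}-\eta\right)\|p-p^*\|^2 .$$

*Proof.* The vector $G(p^*)$ is constant, hence zero in the dual.

Let $v=p-p'$. The number $G_r(p)-G_r(p')$ lies between $0=\sigma_0(v)$ and $\sigma_r(v)$. Two tails of $v$ differ, up to sign, by a sum of coordinates of $v$, so they differ by at most $\|v\|$. This proves the Lipschitz bound.

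Finally, put $d=1-p_n$. We have

$$G_r-G_n\ge\sigma_r-p_n-[\eta-p_n]_+\ge\sigma_r-p_n-\eta d.$$

Consequently,

$$\langle G(p),p-p^*\rangle=\sum_{r<n}p_r(G_r-G_n)\ge\sum_{r\le s<n}p_rp_s-\eta d^2=\frac{d^2}2+\frac12\sum_{r<n}p_r^2-\eta d^2,$$

and $\sum_{r<n}p_r^2\ge d^2/n$. ∎

**Example 3 (Hiding the solution).** Consider the simplex of distributions on words of length $n$ over $q$ letters, and fix a secret word $\omega$. Send each distribution to the law of the length of its common prefix with $\omega$. This is an affine map onto $\Delta_n$, along which we can pull back the field (2).

Because of the truncation at $\eta$, a query reveals nothing beyond the first prefix of $\omega$ to which it gives mass at most $\eta$. For large $q$, a method must therefore discover $\omega$ a few letters at a time. Using a flat region to conceal later links of a chain is a device we borrow from [7, 21].

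This simplex has exponential dimension, a single length scale, and a difficulty that does not increase with $\kappa$. The next section removes these three limitations.

## 4. Lower bounds in terms of the Legendre exponent

### 4.1. Statement and discussion

For $\kappa\ge2$, let

$$\varepsilon=\min\{\kappa-2,1\},\qquad \ell_t=\log\left(2+\min\{t,(\kappa-2)^{-1}\}\right).$$

The factor $\ell_t$ is bounded in $t$ when $\kappa>2$. It is at most $\log3$ when $\kappa\ge3$, and it equals $\log(2+t)$ when $\kappa=2$.

**Theorem 1.** *Fix $K>0$ and $D_0>0$.*

*(a) Let $\beta\in(0,1)$ and $\kappa\ge2$. There exist $c_\beta>0$, depending only on $\beta$, and $t_0=t_0(\beta,\kappa,K,D_0)$ with the following property. For every $T\ge t_0$, there are a setup of dimension $O(T^7)$ and a random $(\kappa,\beta,K)$-instance on which every method satisfies, with probability at least $1/2$,*

$$D(x^*,x_t)\ge c_\beta K^{1/\beta}\left(\frac{\kappa}{\ell_t\,t}\right)^{1/\beta-1}\quad\text{and}\quad\|x_t-x^*\|\ge c_\beta\left(\frac{\kappa K}{\ell_t\,t}\right)^{1/(2\beta)}\tag{3}$$

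*for all $t_0\le t\le T$.*

*(b) Let $\beta=0$ and $\kappa>2$. There is a constant $C$, depending only on $\varepsilon$, such that the following holds if $K\ge C$. For every $T$, there are a setup of dimension $O((T+\kappa K)^7)$ and a random $(\kappa,0,K)$-instance on which every method satisfies, with probability at least $1/2$,*

$$D(x^*,x_t)\ge\frac1C\exp\left(-\frac{Ct}{\kappa K}\right)\max_{x\in\mathcal X}D(x^*,x)\quad\text{for all }t\le T.\tag{4}$$

*In both cases, $\mathcal X$ is a polytope, the Legendre exponent at $x^*$ is exactly $\beta$, and $D(x^*,\cdot)\le D_0$ on $\mathcal X_h$.*

Table 1 summarizes the consequences for $\beta\in(0,1)$.

| Condition number | Upper bound on $\lVert x_t-x^*\rVert$ | Lower bound for all methods |
|---|---|---|
| $\kappa<2$ | linear, at a rate depending only on $\kappa$ (Theorem 2) | no power law is possible |
| $\kappa=2$ | $O(t^{-1/(2\beta)})$ | $\Omega((t\log t)^{-1/(2\beta)})$ |
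| $\kappa>2$ | $O(t^{-1/(2\beta)})$ | $\Omega(t^{-1/(2\beta)})$ |

*Table 1. Worst-case local rates over all norms and dimensions.*

**Remark 1 (Locality).** The assumptions hold on all of $\mathcal X$, and $D_0$ can be arbitrarily small. The slow convergence is therefore not caused by starting outside the region where the analysis of [3] applies.

**Remark 2 (Rates in norm).** The first bound in (3) is to be compared with (1). The second is matched by averaging, up to the same factors. Indeed, the proof of [3, Theorem 1] provides energies $E_t\ge0$ that obey the bound (1) and satisfy

$$E_{t+1}\le E_t-\tfrac14\mu\gamma\|\bar x_t-x^*\|^2.$$

Summing from $t$ to $2t-1$ shows that the mean of these iterates is within $O((\kappa K/t)^{1/(2\beta)})$ of $x^*$.

**Remark 3 (Other regularizers).** Only $g$ and $x^*$ are random, and the method is free to ignore $h$. Theorem 1 thus also covers Euclidean methods, whose linear rate on these instances brings no improvement over (3) before time $T$.

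### 4.2. Hard families at a single scale

Write $[q]=\{1,\dots,q\}$, and let $\omega|k$ be the prefix of length $k$ of a word $\omega$. The next two lemmas, proved in Appendix A, compress the simplex of Example 3 and equip it with a regularizer.

**Lemma 2.** *Let $q\ge4$ and $n\ge1$. There exist a polytope $\mathcal Z=\operatorname{conv}\{v_\omega:\omega\in[q]^n\}$ of dimension $O(n^4q^2\log q)$ and affine functions $F_w\colon\mathcal Z\to[0,1]$, indexed by the words of length at most $n$, such that:*

1. *$F_w(v_\omega)=1$ if $w$ is a prefix of $\omega$, and $F_w(v_\omega)\le1/q$ otherwise;*
2. *$F_{w'}\le F_w$ on $\mathcal Z$ whenever $w$ is a prefix of $w'$.*

We translate $\mathcal Z$ into its direction space and use the norm with unit ball $\mathcal Z-\mathcal Z$. Then $\mathcal Z$ has diameter $1$, and

$$(1-1/q)\|x-v_\omega\|\le1-F_\omega(x)\le\|x-v_\omega\|.\tag{5}$$

The right inequality holds because $F_\omega$ has oscillation at most $1$ on $\mathcal Z$. For the left one, write $x=(1-s)v_\omega+sx'$ with $x'$ in the convex hull of the other vertices. Then $\|x-v_\omega\|\le s$ and $1-F_\omega(x)\ge s(1-1/q)$.

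If $\omega$ is uniformly random, then for all $x\in\mathcal Z$ and $k+j\le n$,

$$\mathbb E\left(\,[F_{\omega|k+j}(x)-1/q]_+\;\middle|\;\omega|k\right)\le q^{-j}.\tag{6}$$

This holds at the vertices by Lemma 2, and the left-hand side is convex in $x$.

**Lemma 3.** *There is a $C^1$, $1$-strongly convex regularizer on $\mathcal Z$ such that, for all $\omega$ and all $x\in\mathcal Z$,*

$$\tfrac1{15}\,n\log q\,\|x-v_\omega\|^2\le D(v_\omega,x)\le352\,n\log q\,\|x-v_\omega\|^2 .$$

Each word $\omega$ defines an affine map $\Phi\colon\mathcal Z\to\Delta_n$ by

$$\Phi_r=F_{\omega|r}-F_{\omega|r+1}\quad(r<n),\qquad\Phi_n=F_\omega .$$

It sends $x^*=v_\omega$ to $p^*$, and $\sigma_r\circ\Phi=F_{\omega|r}$. Its linear part maps $\mathcal Z-\mathcal Z$ into $\Delta_n-\Delta_n$, so it has norm at most $1$. The *pullback* of a field $G$ is

$$g(x)=\sum_{r=0}^nG_r(\Phi(x))\,\nabla\Phi_r .\tag{7}$$

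Suppose that $G$ is $L$-Lipschitz, vanishes at $p^*$ and satisfies (SOS) with constant $\mu$. Then $g$ is $L$-Lipschitz and vanishes at $x^*$. By (5), it satisfies (SOS) with constant $(1-1/q)^2\mu$. The same holds for a product of copies of $\mathcal Z$, with one word for each copy.

**Definition 1.** Let $c_0=1/5280$. A *$(\kappa,T,\Lambda)$-hard family* is a setup together with a random pair $(g,x^*)$ such that:

1. $\mathcal X$ is a polytope of diameter $1$, and $h$ is $C^1$ and $1$-strongly convex;
2. $g$ is $1$-Lipschitz, $g(x^*)=0$, and (SOS) holds on $\mathcal X$ with $\mu=1/\kappa$;
3. $c_0\Lambda\|x-x^*\|^2\le D(x^*,x)\le\Lambda\|x-x^*\|^2$ on $\mathcal X$;
4. every method satisfies $\min_{t\le T}\|x_t-x^*\|\ge1/2$ with probability at least $1-2^{-T}$.

We can always increase $\Lambda$ by multiplying $h$ by a constant. We can also *dilate* a family by $s>0$, replacing $(\mathcal X,h,g)$ with $(s\mathcal X,\ s^2h(\cdot/s),\ sg(\cdot/s))$. Dilation multiplies distances by $s$ and preserves strong convexity and properties 2 and 3.

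**Proposition 1.** *There is an absolute constant $C_0\ge1$ with the following property. For all $\kappa\ge2$, all integers $T\ge\kappa$ and all $\Lambda\ge C_0\ell_TT/\kappa$, there is a $(\kappa,T,\Lambda)$-hard family of dimension $O(T^7)$.*

*Proof.* By conditioning on the seed, it suffices to check property 4 for deterministic methods. We distinguish two ranges of $\kappa$.

**Case 1: $2\le\kappa<36$.** Take

$$n=5T,\qquad q=\lceil50/(\varepsilon+1/T)\rceil,\qquad\eta=3/q.$$

Draw $\omega$ uniformly, and let $g$ be the pullback of (2). By Lemma 1, its second-order constant is at least

$$\left(1-\frac1q\right)^2\left(\frac12+\frac1{2n}-\frac3q\right)\ge\frac12+\frac1{10T}-\frac5q\ge\frac12-\frac{\varepsilon}{10}\ge\frac1\kappa .\tag{8}$$

We have $q\le51T$ and $\log q=O(\ell_T)$. Lemmas 2 and 3 therefore give the required dimension and the required bound on $\Lambda$.

For property 4, put $k_0=0$. Let $k_t$ be the least $k\in\{k_{t-1},\dots,n\}$ with $F_{\omega|k}(x_t)\le3/q$, and set $k_t=n$ if there is none. If $k_t<n$, all terms of (7) with $r\ge k_t$ vanish at $x_t$. In every case, $g(x_t)$ is thus determined by $x_t$ and $\omega|k_t$.

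By induction, $k_t$ is a stopping time for the letters of $\omega$, and $x_{t+1}$ is a function of $\omega|k_t$. Hence (6) and Markov's inequality give

$$\mathbb P\left(k_t-k_{t-1}>j\mid\omega|k_{t-1}\right)\le\tfrac q2\,q^{-j}\le2^{-j}\qquad(j\ge1).$$

The bound $2^{-j}$ is trivial for $j=0$. The conditional expectation of $(4/3)^{k_t-k_{t-1}}$ is therefore at most $1+\frac13\sum_{j\ge0}(2/3)^j=2$. It follows that

$$\mathbb P(k_T=n)\le2^T(3/4)^{5T}\le2^{-T}.$$

If $k_T<n$, then $F_\omega(x_t)\le3/q$ for all $t\le T$, and (5) gives $\|x_t-x^*\|\ge1/2$.

**Case 2: $\kappa\ge36$.** We arrange many copies of $\mathcal Z$ in a cycle of $m$ groups, so that advancing by one letter requires a tour of the cycle. Take

$$q=32,\quad m=\lfloor\kappa/18\rfloor,\quad n=\lceil T/m\rceil+1,\quad M=\lceil128\log(2^TTm)\rceil .$$

*Step 1: The model field.* Write points of $(\Delta_n)^{mM}$ as $p=(p^{j,a})$, with group $j\in[m]$ and copy $a\in[M]$. For $k\ge0$ and $j\in[m]$, set

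$$A_{(k-1)m+j}(p)=\frac1M\sum_{a}\sigma_{\min\{k,n\}}(p^{j,a}).$$

Then $A_u=1$ for $u\le0$, and $A_{u+m}\le A_u$. The quantity $A_*=\max_{u\ge nm}A_u$ is the largest group average of the coordinates $p_n^{j,a}$. Put $\chi=\min\{\frac18,[A_*-\frac18]_+\}$, and define $G=G'+G''$ by

$$(G')_r^{j,a}=\left[A_{rm+j-1}-\tfrac18\right]_+,\qquad(G'')_r^{j,a}=-\frac\chi m\,(1-p_n^{j,a})\,\mathbf 1_{\{r=n\}}.$$

This field vanishes at the point $p^*$ all of whose components equal $(0,\dots,0,1)$.

*Step 2: Lipschitz continuity.* The component $(G')^{j,a}$ depends only on the mean of group $j-1$, with groups indexed cyclically. As in Lemma 1, a displacement $v$ changes this component by at most $\frac1M\sum_b\|v^{j-1,b}\|$ in dual norm. Squaring and summing over $(j,a)$ shows that $G'$ is $1$-Lipschitz.

The function $\chi$ is $M^{-1/2}$-Lipschitz and at most $1/8$. The field that multiplies $\chi/m$ in $G''$ is $1$-Lipschitz and has norm at most $\sqrt{mM}$. Hence $G''$ has Lipschitz constant at most $(\sqrt m+\frac18)/m\le1$, and $G$ is $2$-Lipschitz.

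*Step 3: Second-order sufficiency.* We have

$$\langle G(p),p-p^*\rangle=\sum_{j,a,r}p_r^{j,a}\left((G')_r^{j,a}-(G')_n^{j,a}\right)+\frac\chi m\|p-p^*\|^2,$$

and every term is nonnegative. If $A_*\ge1/4$, the last term equals $\|p-p^*\|^2/(8m)$.

Otherwise, let $u=(k-1)m+j$ be the first index with $A_u<1/2$. Then $1\le u\le nm$. The coordinates $r<k$ of group $j$ have total mass $M(1-A_u)>M/2$. Each of them has $rm+j-1<u$, so $(G')_r^{j,a}\ge3/8$, whereas $(G')_n^{j,a}\le1/8$. These coordinates contribute at least $M/8\ge\|p-p^*\|^2/(8m)$.

Now draw independent uniform words $\omega^{j,a}$, and let $g$ be the pullback of $G/2$ to $\mathcal Z^{mM}$. It is $1$-Lipschitz, with second-order constant at least $(31/32)^2/(16m)\ge1/\kappa$.

*Step 4: Hardness.* For $k\in[n]$, call the $k$-th letters of the words in group $j$ *stage* $(k-1)m+j$. For $t\le T$, let $g^{[t]}$ be obtained from $g$ by keeping only the terms of (7) with $rm+j\le t$. This field depends only on stages $1,\dots,t$. It agrees with $g$ at any point $x$ for which

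$$A_u(\Phi(x))\le\tfrac18\quad\text{for all }u\ge t.\tag{9}$$

Run the method with its $t$-th query $\tilde x_t$ answered by $g^{[t]}$. Then $\tilde x_t$ depends only on the stages before $t$. Condition on those stages, and take $t\le u<t+m$, so that $u\le nm$. By (6), $A_u(\Phi(\tilde x_t))$ is an average of $M$ independent $[0,1]$-valued variables with means at most $1/16$. By Hoeffding's inequality, it exceeds $1/8$ with probability at most $e^{-M/128}$.

Take a union bound over the $Tm$ pairs $(t,u)$, and recall that $A_{u+m}\le A_u$. With probability at least $1-2^{-T}$, every $\tilde x_t$ with $t\le T$ satisfies (9). On this event, the modified run coincides with the true run. Moreover $A_*\le1/8$ at each query, so (5) and Jensen's inequality give $\|x_t-x^*\|\ge\frac78\sqrt{mM}$.

The domain has diameter $\sqrt{mM}$, so we dilate by $1/\sqrt{mM}$. Lemma 3 gives $\Lambda=352\,n\log32=O(T/\kappa)$, and the dimension is $O(mMn^4)=O(T^5)$. ∎

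### 4.3. Proof of Theorem 1

We combine hard families of different sizes. For $\beta>0$ they act independently, and smaller families take longer to solve. For $\beta=0$ they are equally difficult, and each is revealed only after its predecessors have been solved.

**Case 1: $0<\beta<1$.** Put

$$B_\beta=\frac1{1-2^{-\beta}}+\frac1{1-2^{\beta-1}},\quad K_0=\frac K{4B_\beta},\quad\Lambda_k=\frac{C_0\ell_{2^k}2^k}\kappa,\quad s_k=\left(\frac{K_0}{\Lambda_k}\right)^{1/(2\beta)}.$$

Choose $k_0$ so that $t_0:=2^{k_0}\ge\kappa$ and $\sum_{k\ge k_0}\Lambda_ks_k^2\le D_0/2$. This is possible because $\Lambda_ks_k^2=K_0^{1/\beta}\Lambda_k^{1-1/\beta}$ decays geometrically.

*Step 1: The instance.* For $k_0\le k\le\lceil\log_2T\rceil$, take independent $(\kappa,2^k,\Lambda_k)$-hard families, dilated by $s_k$, and form their product. The product field is $1$-Lipschitz and satisfies (SOS) with $\mu=1/\kappa$. The regularizer is $1$-strongly convex, and the dimension is $O(T^7)$.

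With $r=\|x-x^*\|>0$, we have

$$\begin{aligned}D(x^*,x)&\le\sum_k\Lambda_k\min\{s_k,r\}^2\\&=K_0r^{2(1-\beta)}\sum_k\min\left\{(s_k/r)^{2(1-\beta)},(r/s_k)^{2\beta}\right\}\le\frac K4r^{2(1-\beta)}.\end{aligned}$$

The last step sums two geometric series, using $s_{k+1}^2\le s_k^2/2$.

To make the exponent exactly $\beta$, append a factor $[0,b]$ with the field $z\mapsto z$. Give it the continuous regularizer $\theta$ with $\theta''(z)=\frac K2(1-\beta)z^{-2\beta}$, which is a power or entropy kernel. Its divergence is

$$D(0,z)=\int_0^zu\,\theta''(u)\,du=\frac K4z^{2(1-\beta)}.$$

For small $b$, the kernel is $1$-strongly convex and this divergence is at most $D_0/2$. The full product then satisfies (LB), and no smaller exponent is possible along the last coordinate.

*Step 2: The lower bound.* A method for the product induces a method for each factor, with the other factors included in its seed. Hence, with probability at least $1-\sum_{k\ge1}2^{-2^k}\ge1/2$, the $k$-th component of $x_t-x^*$ has norm at least $s_k/2$ for all $k$ and all $t\le2^k$.

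On this event, fix $t_0\le t\le T$ and take $k=\lceil\log_2t\rceil$. Then

$$\|x_t-x^*\|\ge\frac12\left(\frac{K_0}{\Lambda_k}\right)^{1/(2\beta)},\qquad D(x^*,x_t)\ge\frac{c_0}4K_0^{1/\beta}\Lambda_k^{1-1/\beta}.$$

Since $\ell_{2t}\le2\ell_t$, we have $\Lambda_k\le4C_0\ell_tt/\kappa$. This proves (3).

**Case 2: $\beta=0$.** Put

$$\kappa'=\frac\kappa2+1,\quad\ell'=\log\left(2+\frac2\varepsilon\right),\quad T_0=\left\lfloor\frac{\kappa'K}{2C_0\ell'}\right\rfloor,\quad\rho=\frac\varepsilon{50}.$$

If $K\ge4C_0\ell'$, then $T_0\ge\kappa'K/(4C_0\ell')\ge\kappa'$, and Proposition 1 gives a $(\kappa',T_0,K/2)$-hard family. Take $J=\lceil2T/T_0\rceil$ independent copies $(g^k,x^{*k})$, dilated by $s_k=s\rho^{k-1}$, where $Ks^2\le D_0$. Their product has the stated dimension and satisfies (LB). It also satisfies $D(x^*,\cdot)\le Ks^2$.

*Step 1: The instance.* Let $\phi$ equal $1$ on $[0,\frac14]$, equal $0$ on $[\frac12,\infty)$, and be affine in between. Define

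$$\chi_1=1,\qquad\chi_{k+1}(x)=\min_{l\le k}\phi\left(\|x^l-x^{*l}\|/s_l\right),\qquad g(x)=\left(\chi_k(x)\,g^k(x^k)\right)_{k\le J}.$$

Let $\varrho=\rho/\sqrt{1-\rho^2}\le\varepsilon/40$. Since $\phi$ is $4$-Lipschitz,

$$\sum_ks_k^2|\chi_k(x)-\chi_k(y)|^2\le16\sum_l\|x^l-y^l\|^2\sum_{k>l}\rho^{2(k-l)}\le16\varrho^2\|x-y\|^2.$$

As $\|g^k\|_*\le s_k$, the field $g$ is $(1+4\varrho)$-Lipschitz.

For (SOS), let $k$ be the first index with $\|x^k-x^{*k}\|>s_k/4$, or $k=J$ if there is none. Then $\chi_l=1$ for $l\le k$. The later factors contribute nonnegatively to $\langle g(x),x-x^*\rangle$, and their total squared distance to the solution is at most $16\varrho^2\|x^k-x^{*k}\|^2$. Thus (SOS) holds with constant $1/(\kappa'(1+16\varrho^2))$. Finally,

$$(1+4\varrho)(1+16\varrho^2)\le1+\varepsilon/5\le\kappa/\kappa',$$

so $g/(1+4\varrho)$ defines a $(\kappa,0,K)$-instance.

*Step 2: The lower bound.* Fix the seed, and let $\tau_k=\inf\{t:\chi_{k+1}(x_t)>0\}$, so that $\tau_0=1$. Answers before time $\tau_k$ vanish in all factors after the $k$-th. Hence $\tau_k$, and the queries up to that time, depend only on the first $k$ factors.

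Condition on the first $k-1$ factors. If $\tau_{k-1}<\infty$, consider the run in which all answers in factors after the $k$-th are replaced by zero. Its queries agree with the true ones up to time $\tau_k$. From time $\tau_{k-1}$ on, their $k$-th components define a method for the $k$-th family. Therefore

$$\tau_k\ge\tau_{k-1}+T_0\tag{10}$$

with conditional probability at least $1-2^{-T_0}\ge3/4$. If $\tau_{k-1}=\infty$, then (10) is automatic.

Let $W_k$ be the number of successes minus the number of failures of (10) among the first $k$ indices. Then $3^{-W_k}$ is a supermartingale starting at $1$. By the maximal inequality, all $W_k$ are nonnegative with probability at least $2/3$. On this event, $\tau_k>kT_0/2$ for all $k\le J$.

For $t\le T$, take $k=\lceil2t/T_0\rceil$. Then $\tau_k>t$, so some $l\le k$ has $\|x_t^l-x^{*l}\|\ge s_l/2$. Consequently,

$$D(x^*,x_t)\ge\frac{c_0}8Ks_k^2\ge\frac{c_0}8\,\rho^{4t/T_0}\max_{x\in\mathcal X}D(x^*,x).$$

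Since $T_0\ge\kappa K/(8C_0\ell')$, this proves (4). ∎

## 5. Faster rates for well-conditioned problems

We now show that no construction can extend Theorem 1 below $\kappa=2$.

### 5.1. A recursive conditional gradient method

Suppose that $\kappa<2$, and that we know $c\in\mathcal X$ and $R>0$ with $\|c-x^*\|\le R$. Let $\mathcal C=\{x\in\mathcal X:\|x-c\|\le R\}$, and put

$$\delta=2-\kappa,\qquad n=\lceil4/\delta\rceil,\qquad\lambda=\frac{\kappa(n+1)}{2n},\qquad r_0=2R,\qquad r_{k+1}=\sqrt{\lambda Rr_k}.$$

We define procedures $Q_k\colon\mathcal V^*\to\mathcal C$ recursively. The procedure $Q_0(y)$ returns a minimizer of $\langle y,\cdot\rangle$ over $\mathcal C$. To compute $Q_{k+1}(y)$, start from $w_0=c$. For $j=1,\dots,n$, put $a_j=(n-j+1)/n$ and

$$z_j=Q_k\left(\frac{2\mu r_k}{LRa_j}\bigl(y+g(w_{j-1})\bigr)\right),\qquad w_j=w_{j-1}+\frac{z_j-c}n.\tag{11}$$

Then return $w_n$.

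Let $k_*=\lceil\log_2(12/\delta)\rceil$. One *round* of the method replaces $(c,R)$ with $(Q_{k_*}(0),\,e^{-\delta/8}R)$, and rounds are repeated indefinitely.

The update of $w_j$ has the form of the continuous greedy algorithm [6]. Linear minimization over shrinking neighborhoods comes from [10, 13]. The recursion over $k$ is what allows us to reach the threshold.

### 5.2. Convergence rate analysis

**Theorem 2.** *Let $\mathcal X$ be a closed convex subset of a finite-dimensional normed space, and let $x^*$ solve (VI). Suppose that Assumption 1 holds and that (SOS) holds within distance $2R$ of $x^*$, with $L<2\mu$. If the method starts from $(c,R)$ with $\|c-x^*\|\le R$, then its queries satisfy*

$$\|x_t-x^*\|\le3R\,e^{-t/\tau}\quad\text{for all }t\ge1.$$

*Here $\tau$ depends only on $\kappa$, and $\log\tau=O\left(\log^2\frac2{2-\kappa}\right)$.*

**Remark 4.** The time constant must diverge as $\kappa\uparrow2$. In Case 1 of Proposition 1, the choice $q=100T$ gives $\mu\ge\frac12+\frac1{20T}$ by the first inequality of (8). This is at least $1/\kappa$ when $T\le1/(10\delta)$. The hardness argument is unchanged, so any guarantee of the above form has $\tau=\Omega(1/(2-\kappa))$.

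### 5.3. Proof of Theorem 2

The main step is to show that each level of the recursion strengthens the guarantee of linear minimization.

**Lemma 4.** *For all $k\ge0$ and $y\in\mathcal V^*$, the point $z=Q_k(y)$ lies in $\mathcal C$ and satisfies*

$$\langle y,z-x^*\rangle+\mu\|z-x^*\|^2\le\mu r_k^2 .$$

*Proof.* For $k=0$, the first term is nonpositive because $x^*\in\mathcal C$, and $\|z-x^*\|\le2R$.

Assume the claim for $k$. Each $w_j$ in (11) is a convex combination of $c,z_1,\dots,z_j$, so it lies in $\mathcal C$. Moreover,

$$w_n=\frac1n\sum_jz_j,\qquad\|w_n-w_{j-1}\|\le a_jR.$$

Put $d_j=\|z_j-x^*\|$. The induction hypothesis gives

$$\langle y+g(w_{j-1}),z_j-x^*\rangle\le LRa_j\,\frac{r_k^2-d_j^2}{2r_k}.$$

Using Lipschitz continuity and then $(r_k-d_j)^2\ge0$, we obtain

$$\langle y+g(w_n),z_j-x^*\rangle\le LRa_j\left(\frac{r_k^2-d_j^2}{2r_k}+d_j\right)\le LRa_jr_k .$$

The $a_j$ have mean $(n+1)/(2n)$. Averaging over $j$ therefore yields

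$$\langle y+g(w_n),w_n-x^*\rangle\le\mu\lambda Rr_k=\mu r_{k+1}^2.$$

Finally, (VI) and (SOS) give $\langle g(w_n),w_n-x^*\rangle\ge\mu\|w_n-x^*\|^2$. ∎

*Proof of Theorem 2.* We have $\frac12\le\lambda\le(1-\frac\delta2)(1+\frac\delta4)\le e^{-\delta/4}$. Solving the recursion for the radii gives $r_k=\lambda R(2/\lambda)^{2^{-k}}$. Hence

$$r_{k_*}\le e^{-\delta/4}\,4^{\delta/12}R\le e^{-\delta/8}R.$$

By Lemma 4 with $y=0$, the new ball contains $x^*$. By induction, all queries of round $i=0,1,\dots$ lie within $2Re^{-i\delta/8}$ of $x^*$.

The number $N_k$ of queries made by $Q_k$ satisfies $N_0=0$ and $N_{k+1}=n(1+N_k)$, so $N_{k_*}\le2n^{k_*}$. Query $t$ belongs to a round $i\ge t/N_{k_*}-1$. The theorem follows with $\tau=8N_{k_*}/\delta$, since $2e^{1/8}<3$. ∎

## 6. Concluding remarks

Over the problem class of [3], with $\beta\in(0,1)$, the Legendre exponent determines the optimal polynomial rate exactly when $L\ge2\mu$. In that range, a better dimension-free exponent requires further assumptions on the field, the norm or the domain.

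Our lower bounds use the freedom to choose the norm and to take a non-monotone field, and we make no claim about monotone fields. We also leave open whether the logarithm at $\kappa=2$ is necessary, and whether the time constant of Theorem 2 can be made polynomial in $1/(2-\kappa)$.

## Appendix A. Auxiliary results

### A.1. Proof of Lemma 2

We use the standard construction of almost orthogonal vectors. Put $\zeta=1/(2nq)$ and $d=\lceil8n\zeta^{-2}\log q\rceil$. To each nonempty word $w$ of length at most $n$, assign an independent uniform vector $u_w\in\{\pm d^{-1/2}\}^d$.

There are at most $2q^{2n}$ pairs of distinct words. By Hoeffding's inequality, each pair violates $|\langle u_w,u_{w'}\rangle|\le\zeta$ with probability at most $2q^{-4n}$. We may therefore fix vectors with no violations.

Let $v_\omega=(u_{\omega|1},\dots,u_{\omega|n})\in(\mathbb R^d)^n$ and $\vartheta=(1-\zeta)/(1+\zeta)$. Set $F_\varnothing=1$. For a word $w$ of length $k\ge1$ and a point $x=(x^1,\dots,x^n)$, set

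$$F_w(x)=1-\frac{\vartheta^{n-k}}{1+\zeta}\left(1-\langle u_w,x^k\rangle\right).$$

If $w$ is a prefix of $\omega$, then $F_w(v_\omega)=1$. Otherwise,

$$1-F_w(v_\omega)\in[\vartheta^{n-k+1},\vartheta^{n-k}].$$

These intervals are consecutive and move to the right as $k$ grows. They lie in $[1-1/q,1]$, because $\vartheta^n\ge1-2n\zeta$. This proves the first property. It also proves the second property and the bounds $0\le F_w\le1$ at every vertex, hence on all of $\mathcal Z$. The dimension is at most $nd=O(n^4q^2\log q)$. ∎

### A.2. Proof of Lemma 3

We combine the classical $\ell_\alpha$ substitute for the $\ell_1$ norm [17] with a smoothed maximum in the manner of [18].

**Step 1: An auxiliary norm.** Let $N=q^n$ and $\alpha=1+1/\log N\le2$. For zero-sum $z\in\mathbb R^N$, put $Pz=\sum_\omega z_\omega v_\omega$. Then $\|x\|=\min\{\frac12\|z\|_1:Pz=x\}$. Define $|x|=\min\{\|z\|_\alpha:Pz=x\}$. Since $\|z\|_1/e\le\|z\|_\alpha\le\|z\|_1$,

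$$\tfrac2e\|x\|\le|x|\le2\|x\|.$$

For $1<\alpha\le2$, the function $\frac12\|\cdot\|_\alpha^2$ is $(\alpha-1)$-strongly convex with respect to $\|\cdot\|_\alpha$ [5]. Applying this to minimal preimages gives the same property for $\frac12|\cdot|^2$ with respect to $|\cdot|$. Hence $\frac12|\cdot|^2$ is $1/(2\log N)$-strongly convex with respect to $\|\cdot\|$.

This function is also $C^1$. To see this, let $z$ be a minimal preimage of $x$, and let $S$ be a linear right inverse of $P$. Then $y\mapsto\frac12\|z+S(y-x)\|_\alpha^2$ is a differentiable majorant that touches it at $x$. A convex function with such a majorant at every point is differentiable, hence $C^1$.

**Step 2: The regularizer.** Define

$$b_\omega(x)=\tfrac12|x-v_\omega|^2+(1-F_\omega(x))^2,\qquad f_\omega=b_\omega+16F_\omega,$$

$$\theta(x)=\max_\pi\left\{\sum_\omega\pi_\omega f_\omega(x)-\tfrac12\|\pi\|_2^2\right\},$$

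where $\pi$ ranges over probability vectors on $[q]^n$. The maximizer $\pi(x)$ is unique and continuous in $x$. Thus $\theta$ is $C^1$, with $\nabla\theta=\sum_\omega\pi_\omega\nabla f_\omega$. As a maximum of $1/(2\log N)$-strongly convex functions, $\theta$ has the same modulus. Therefore $h=2\theta\log N$, restricted to $\mathcal Z$, is $1$-strongly convex.

On $\mathcal Z$, we have $0\le b_\omega\le3$ and $\|\nabla\theta\|_*\le4+2+16=22$.

**Step 3: Divergence bounds.** Write $D_\theta$ for the divergence of $\theta$. For $\omega'\ne\omega$, Lemma 2 gives $F_\omega+F_{\omega'}\le5/4$ on $\mathcal Z$. If $F_\omega(x)\ge3/4$, it follows that

$$f_\omega(x)-f_{\omega'}(x)\ge\tfrac{16}4-3=1\quad\text{for all }\omega'\ne\omega.$$

This is the optimality condition for $\pi(x)$ to be the point mass at $\omega$. The function $b_\omega$ is $2$-homogeneous about $v_\omega$, and $F_\omega$ is affine, so $D_\theta(v_\omega,x)=b_\omega(x)$. By (5),

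$$\tfrac9{16}\|x-v_\omega\|^2\le D_\theta(v_\omega,x)\le3\|x-v_\omega\|^2\qquad\text{if }F_\omega(x)\ge\tfrac34.\tag{12}$$

If $F_\omega(x)<3/4$, then $\|x-v_\omega\|>1/4$, and the gradient bound gives

$$D_\theta(v_\omega,x)\le44\|x-v_\omega\|\le176\|x-v_\omega\|^2.$$

For the lower bound, convexity implies that $D_\theta(v_\omega,\cdot)$ is nondecreasing along rays from $v_\omega$. For any $x\in\mathcal Z$, the estimate (12) applies at $v_\omega+\frac14(x-v_\omega)$. Hence

$$D_\theta(v_\omega,x)\ge\tfrac9{256}\|x-v_\omega\|^2\ge\tfrac1{30}\|x-v_\omega\|^2.$$

Multiplying these bounds by $2\log N=2n\log q$ completes the proof. ∎
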